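\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}

\title{On Removing a Horizon Factor from\\ Adversarial Counterfactual Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who perturbs the observations of a reinforcement learning agent can lower its return. Belaire, Sinha and Varakantham call this loss the Adversarial Counterfactual Error (ACoE) and approximate it by a surrogate, C-ACoE. They bound the gap between the two by a quantity of order $\Xi H^2$, where $H$ is the effective horizon and $\Xi$ is the one-step total variation error of the observed transitions. We show that their bound is attained in general MDPs, but loses a full factor of $H$ in continuous control. For time-discretized systems with bounded Lipschitz drift and Gaussian noise, we prove that under their hypothesis the gap is $O((\Xi+\epsilon)H)$, where $\epsilon$ is the attack radius. The reward and the Markov policy need only be measurable, and the constant is polynomial in the dimension. This rate is optimal whenever $\Xi\ge\epsilon/\sqrt H$. The proof shows that a memoryless attack with small $\Xi$ must nearly preserve volume. Simulation lemmas cannot give the result, because it is false for attackers with memory. For those attackers, at a radius equal to the one-step noise, we prove that the worst gap over long horizons is of order $\sqrt\Xi\,H$, up to a factor $\log^{1/4}(e/\Xi)$.
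\end{abstract}

\section{Introduction}

Small changes to the input of a reinforcement learning (RL) policy can change its actions and reduce its return \citep{zhang2020}. Under such an attack the agent no longer knows its state. \citet{belaire2025} build a defense around this fact. They define the Adversarial Counterfactual Error (ACoE) as the difference $V-U$ between the value of a policy without and with the attack, and they train against a surrogate $\delta$, called C-ACoE. Their main theorem justifies the substitution. If the law of the next observation is always within total variation distance $\Xi$ of what the nominal model predicts, then
\begin{equation}\label{eq:source}
|V-U-\delta|\le\frac{\gamma K\Xi}{1-\gamma},\qquad K=\sup_sV(s).
\end{equation}

Write $H=1/(1-\gamma)$. In a task with dense rewards $K$ is of order $H$, so the bound is of order $\Xi H^2$. It is no better than the trivial bound $H$ once $\Xi$ exceeds about $1/H$. This matters in continuous control, where $H$ is proportional to the control frequency. If we fix the plant and the attack and only run the controller faster, the guarantee becomes vacuous. The same happens to the Wasserstein bound of \citet{belaire2025} and to the optimal simulation lemma of \citet{lobel2024}.

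All of these bounds treat the observed process as an arbitrary perturbation of the dynamics, whose errors may add up from step to step. An observation attack is more constrained. The observed state stays close to a true state that follows the nominal dynamics, and the attacker of \citet{belaire2025} chooses it from the current true state alone. We show that in noisy control systems these two facts prevent the errors from adding up.

\medskip
\noindent\textbf{Contributions:}
\begin{itemize}
\item We show that \eqref{eq:source} can hold with equality, so a better dependence on the horizon requires information about the dynamics. We give a refinement for every MDP that contains \eqref{eq:source} as a special case (Section~\ref{sec:general}).
\item Our main result is that $|V-U-\delta|=O((\Xi+\epsilon)H)$ in noisy control systems, for every measurable reward and Markov policy (Theorem~\ref{thm:main}). Neither $K$ nor a Lipschitz constant of $V$ appears, and the error relative to $H$ is bounded uniformly in the control frequency.
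\item We prove a matching lower bound for $\Xi\ge\epsilon/\sqrt H$ (Theorem~\ref{thm:lower}).
\item We extend the analysis to attackers with memory. At a radius equal to the one-step noise, memory changes the worst relative error from $\Xi$ to $\sqrt\Xi$, up to a logarithmic factor (Theorems~\ref{thm:memory} and~\ref{thm:lowermemory}).
\end{itemize}

\section{Related work}

\noindent\textbf{Simulation Lemmas}: Inequality \eqref{eq:source} is Theorem~3.2 of \citet{belaire2025}, the work closest to ours. It is a simulation lemma in the sense of \citet{kearns2002}, applied to the observed process. Their Theorem~A.1 replaces $K\Xi$ by the Lipschitz constant of $V$ times a Wasserstein error that is at least $\epsilon$. \citet{lobel2024} found the exact worst case for a transition error $\Xi$, which is $\gamma\Xi H/(1-\gamma+\gamma\Xi)$. Their optimality result concerns arbitrary pairs of MDPs, and so it does not conflict with our bound.

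\medskip
\noindent\textbf{Bounded Observation Errors}: \citet{zhang2020} bound the loss under attack by the largest change of the action distribution inside a perturbation ball. That quantity equals one for a deterministic policy with a decision boundary. \citet{bozkurt2026} bound the loss from applying an optimal state-feedback policy to a state estimate, and pay the Lipschitz constant of the value function at every step. The sensitivity of discontinuous feedback to measurement error is classical in deterministic control \citep{sontag1999}.

\medskip
\noindent\textbf{Stealthy Attacks}: A small $\Xi$ means that each transition, taken alone, looks plausible. Trade-offs between detectability and damage have been studied for linear systems \citep{bai2017} and for RL \citep{franzmeyer2024}, using divergences between laws of trajectories. Our hypothesis restricts single steps only, and the attacked trajectory may be easy to detect over $H$ steps.

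\medskip
\noindent\textbf{Techniques}: Subtracting a reference function from $V$ is the idea behind potential-based shaping \citep{ng1999}. A single action has little effect on the value when the time step is small \citep{tallec2019}, and a small effect of this kind removes a horizon factor in imitation learning \citep{ross2011}. That nondegenerate noise can substitute for smoothness is known for differential equations \citep{davie2007}, and ellipticity has been used for value approximation by \citet{mou2026}. We also use the comparison of experiments of \citet{blackwell1953}, Gaussian isoperimetry \citep{borell1975}, the Harnack inequality of \citet{wang1997}, and control of Fisher information by entropy as in \citet{follmer1986}. To our knowledge, the volume argument behind Theorem~\ref{thm:occupancy} and the resulting rates are new.

\section{Adversarial Counterfactual Error and Its Surrogate}\label{sec:general}

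We use the model of \citet{belaire2025}. The MDP is $\langle\mathcal S,\mathcal A,T,R,\gamma\rangle$, with $\mathcal S\subseteq\mathbb R^d$, $R\in[0,1]$ and $0<\gamma<1$. We put $h=1-\gamma=1/H$. The policy $\pi(\cdot\mid s)$ may be randomized and depends on the current observation, as in their algorithms. All maps are measurable. We write $|\cdot|$ for the Euclidean norm, $\spn(W)=\sup W-\inf W$, and $TW(s,a)=\int W\,dT(\cdot\mid s,a)$. Total variation distance takes values in $[0,1]$.

\medskip
\noindent\textbf{The attacked process:} The first observation is $O_0=s_o$, and the true state $S_0$ is drawn from a belief $b$. Afterwards,
\[
A_t\sim\pi(\cdot\mid O_t),\qquad S_{t+1}\sim T(\cdot\mid S_t,A_t),\qquad O_{t+1}\sim\nu(\cdot\mid S_{t+1}).
\]
We call such an attack \emph{memoryless}. This is the attacker of \citet{belaire2025}. In an attack \emph{with memory}, the law of $O_{t+1}$ may also depend on all earlier states, observations and actions.

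Let $I_t=(O_0,A_0,\dots,O_t)$, and let $b_t$ be the law of $S_t$ given $I_t$. Let $P_o(\cdot\mid I_t,a)$ be the law of the next observation given $I_t$ when $a$ is played. For a memoryless attack it depends on $I_t$ only through $b_t$.

\begin{definition}[$(\Xi,\epsilon)$-attack]
An attack is a $(\Xi,\epsilon)$-attack if almost surely, for all $t\ge0$ and $a\in\mathcal A$,
\[
|O_t-S_t|\le\epsilon\qquad\text{and}\qquad \TV\big(T(\cdot\mid O_t,a),\,P_o(\cdot\mid I_t,a)\big)\le\Xi .
\]
\end{definition}

These are the perturbation constraint of \citet{belaire2025} and the hypothesis of \eqref{eq:source}. An $\ell_\infty$ radius $\epsilon_\infty$ gives $\epsilon=\sqrt d\,\epsilon_\infty$. We take $0<\Xi\le1$ and $\epsilon>0$; zero values follow by taking limits.

\medskip
\noindent\textbf{ACoE, C-ACoE and their gap:} Let $V$ be the value function of $\pi$ without attack. Unrolling the recursions that define the attacked value and C-ACoE gives
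\[
U(b)=\E\sum_{t\ge0}\gamma^tR(S_t,A_t),\qquad
\delta(s_o,b)=\E\sum_{t\ge0}\gamma^t\big[R(O_t,A_t)-R(S_t,A_t)\big].
\]
The quantity bounded in \eqref{eq:source} is therefore
\begin{equation}\label{eq:gap}
\Gap=V(s_o)-U(b)-\delta(s_o,b)=V(s_o)-\E\sum_{t\ge0}\gamma^tR(O_t,A_t).
\end{equation}

\begin{proposition}\label{prop:tight}
If $0<K\le1/(1-\gamma+\gamma\Xi)$, there is a three-state MDP with a memoryless $(\Xi,\epsilon)$-attack for which \eqref{eq:source} is an equality.
\end{proposition}

Hence the order $\Xi H^2$ cannot be improved over all MDPs when $\Xi\le1/H$. To bring in the dynamics, let $N$ be an independent random time with $\Pr(N=t)=h\gamma^{t-1}$ for $t\ge1$. The \emph{true} and \emph{observed occupancies} are $\mu=\law(S_N)$ and $\mu_o=\law(O_N)$.

\begin{theorem}\label{thm:general}
Consider any MDP and any $(\Xi,\epsilon)$-attack, with or without memory. Let $W$ and $\psi$ be bounded functions on $\mathcal S$, and put $q(s,a)=\gamma TW(s,a)-W(s)-\psi(s)$. Then
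\begin{align*}
|\Gap|\le{}&\gamma H\Big[\Xi\,\spn(V-W)+\TV(\mu,\mu_o)\,\spn(\psi)+\E|q(O_N,A_N)-q(S_N,A_N)|\Big]\\
&+\gamma\,\E|TW(O_0,A_0)-TW(S_0,A_0)|.
\end{align*}
\end{theorem}

Taking $W=\psi=0$ gives \eqref{eq:source}. The theorem lets us move the large, slowly varying part of $V$ into $W$. In exchange we must compare the two occupancies, which is the main difficulty in the next section.

\section{Bounding the Gap in Noisy Control Systems}\label{sec:main}

\begin{definition}[Noisy control system]\label{def:system}
Let $F\ge1$. An MDP on $\mathcal S=\mathbb R^d$ with discount $\gamma=1-h$ is a noisy control system with drift bound $F$ if
\[
S_{t+1}=S_t+h\,f(S_t,A_t)+\sqrt h\,Z_{t+1},
\]
where $Z_{t+1}$ is a standard Gaussian vector independent of the past, $|f|\le F$, and $f(\cdot,a)$ is $F$-Lipschitz for each $a$.
\end{definition}

This is the Euler discretization of $dS=f(S,A)\,dt+dB$. Any fixed discount rate and any constant nonsingular noise covariance reduce to this form by a change of time unit and a linear change of coordinates. The action space is arbitrary, and no continuity is asked of $R$, $\pi$ or $\nu$.

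The earlier bounds remain quadratic in $H$ on this class. For $d=1$, $f=0$ and $R(s)=(1+\sin s)/2$, we have $V(s)=H/2+\sin s/(2-2\gamma e^{-h/2})$, so the maximum, span and Lipschitz constant of $V$ are all of order $H$. On the other hand, $\Xi$ stays small as $h\to0$ for natural attacks. Suppose that $O_t=S_t+v(S_t)$, where $|v|\le\epsilon$ and $v$ is $\theta$-Lipschitz with $\theta\le1/2$. Then one may take $\Xi=2\sqrt d\,\theta+F\sqrt h(\theta+\epsilon)$ (Appendix~\ref{app:gauss}).

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

\begin{theorem}[Main result]\label{thm:main}
In a noisy control system, every memoryless $(\Xi,\epsilon)$-attack satisfies
\[
\big|V(s_o)-U(b)-\delta(s_o,b)\big|\le\frac{C\,dF^2\,\big(\Xi+\sqrt d\,F\epsilon\big)}{1-\gamma}.
\]
\end{theorem}

The proof applies Theorem~\ref{thm:general} with $W$ equal to $V$ averaged over two steps of noise. Then $V-W$ and $\psi$ are $O(F^2)$, although $V$ may be of order $H$. The main step is the following bound, which does not involve the horizon.

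\begin{theorem}\label{thm:occupancy}
In a noisy control system, every memoryless $(\Xi,\epsilon)$-attack satisfies
\[
\TV(\mu,\mu_o)\le C\,d\,\big(\Xi+\sqrt d\,F\epsilon\big).
\]
\end{theorem}

\noindent\textbf{Why the attack preserves volume}: Whatever the belief, the next true state is at least as spread out as the noise. The next observation has to be nearly as concentrated as the noise. So the set of states that $\nu$ sends into a ball of the size of the noise cannot have much less volume than that ball. Since $\nu$ conserves mass and moves it only a short distance, an attack that thins out no region cannot crowd any region either. The hypothesis says nothing about regions that are never reported, so we must also show that these are rarely visited. That step uses Gaussian isoperimetry.

\medskip
\noindent\textbf{Lipschitz rewards and surrogate beliefs}: Suppose that $R(\cdot,a)$ is $L_R$-Lipschitz for each $a$. Then $|\delta|\le L_R\epsilon H$, so Theorem~\ref{thm:main} bounds ACoE itself by $O((\Xi+\epsilon)H)$, however irregular the policy is. Also, replacing $b_t$ in the reward term of $\delta$ by any belief supported within distance $\epsilon$ of $O_t$ changes $\delta$ by at most $2L_R\epsilon H$. The same rate therefore holds for the A2B and A3B beliefs with which \citet{belaire2025} train.

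\medskip
\noindent\textbf{Attackers with memory}: The volume argument fails for these attackers, but a weaker bound holds. Let $r=\epsilon\sqrt H$ be the attack radius in units of the one-step noise.

\begin{theorem}\label{thm:memory}
Let $\Theta=\Xi\,\big(r+\sqrt{\log(e/\Xi)}\big)$. In a noisy control system, every $(\Xi,\epsilon)$-attack, with or without memory, satisfies
\[
|\Gap|\le C\,dF^3H\Big(\Xi+\min\big\{\sqrt H\,\Theta,\ \sqrt{r\Theta}\big\}\Big).
\]
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

Both lower bounds use $d=F=1$. They extend to higher dimensions by adding driftless coordinates that the attacker leaves alone.

\begin{theorem}\label{thm:lower}
Let $H\ge2$, $\Xi\le1/2$ and $\epsilon\le1$. There is a noisy control system with a memoryless $(\Xi,\epsilon)$-attack such that
\[
|\Gap|\ge c\,H\big(\Xi+\min\{\epsilon,\ \Xi\sqrt H\}\big).
\]
\end{theorem}

For fixed $d$ and $F$, the worst gap in this range is thus of order exactly $(\Xi+\epsilon)H$ whenever $\Xi\ge\epsilon/\sqrt H$. This covers each fixed pair $(\Xi,\epsilon)$ once the horizon is long enough.

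\begin{theorem}\label{thm:lowermemory}
Fix $\Xi\le1/8$ and $r$ with $2\Xi\le r\le1/(25\Xi)$. For all sufficiently large $H$ there is a noisy control system with a $(\Xi,r/\sqrt H)$-attack with memory such that
\[
|\Gap|\ge H\sqrt{r\Xi}/20 .
\]
\end{theorem}

For $r\le1$ this matches Theorem~\ref{thm:memory} up to a factor of order $\log^{1/4}(e/\Xi)$. For $r=1/(25\Xi)$ it gives a gap of $H/100$ with $\Xi$ and $\epsilon$ both arbitrarily small. In that example the next observation is Gaussian, with the correct variance and a mean that is off by at most $\Xi$ standard deviations. The one-step errors are therefore also small in Hellinger distance, relative entropy and Wasserstein distance. So Theorem~\ref{thm:main} does not follow from the smallness of the one-step errors in any of these senses. Table~\ref{tab:rates} compares the bounds.

\begin{table}[t]
\centering
\caption{Order of the bounds on $|\Gap|/H$ in noisy control systems, for fixed $d$ and $F$.}
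\label{tab:rates}
\smallskip
\begin{tabular}{lll}
\toprule
Result & Bound & As $H\to\infty$\\
\midrule
\citet{belaire2025}, Theorem 3.2 & $\Xi H$ & vacuous\\
\citet{belaire2025}, Theorem A.1 (Lipschitz $V$) & $\epsilon H$ & vacuous\\
\citet{lobel2024} & $\min\{1,\Xi H\}$ & vacuous\\
\midrule
Theorem~\ref{thm:main} & $\Xi+\epsilon$ & optimal\\
Theorem~\ref{thm:memory} (memory, $r=1$) & $\sqrt\Xi\,\log^{1/4}(e/\Xi)$ & optimal up to the logarithm\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Limitations}

In noisy control systems, C-ACoE approximates ACoE with a relative error that does not grow with the horizon. The gain needs an assumption on the dynamics, as Proposition~\ref{prop:tight} shows. Ours excludes degenerate or state-dependent noise and unbounded drift, and we do not treat policies with memory. We have not optimized the dependence on $d$ and $F$. When $H$ is not large compared with $dF^2$, the bound \eqref{eq:source} is the better one. For memoryless attacks with $\Xi<\epsilon/\sqrt H$, our upper and lower bounds may differ by a factor of order $r+\sqrt{\log(e/\Xi)}$, and we leave the exact rate in that range open.

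\section*{Reproducibility}
The results are mathematical and rely on no experiments. The appendix proves every numbered statement.

\appendix

\section{Proofs and Supporting Results}

\subsection{General MDPs}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Take one action and three states $x,x',y$ with $|x-x'|\le\epsilon$. The states $x'$ and $y$ are absorbing and have reward $0$. The state $x$ has reward $K(1-\gamma+\gamma\Xi)$. It moves to $y$ with probability $\Xi$ and otherwise stays. Then $\sup V=V(x)=K$.

The attacker reports $x'$ as $x$ and changes nothing else. Start from $s_o=x$ with $b$ concentrated on $x'$. Every observation equals $x$, so the one-step distance is $\Xi$. By \eqref{eq:gap}, $\Gap=K-HK(1-\gamma+\gamma\Xi)=-\gamma K\Xi H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For bounded $W$, define the linear functional
\[
\cE(W)=\sum_{t\ge0}\gamma^{t+1}\,\E\big[TW(O_t,A_t)-W(O_{t+1})\big].
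\]
Conditioning each term on $(I_t,A_t)$ gives
\begin{equation}\label{eq:span}
|\cE(W)|\le\gamma H\,\Xi\,\spn(W).
\end{equation}
The Bellman equation gives $\E V(O_t)=\E[R(O_t,A_t)+\gamma TV(O_t,A_t)]$. Substituting this into $V(s_o)=\sum_t\gamma^t\,\E[V(O_t)-\gamma V(O_{t+1})]$ and using \eqref{eq:gap}, we get $\Gap=\cE(V)$.

If we replace $O$ by $S$ in the definition of $\cE(W)$, every term vanishes. Subtract this zero sum, group the terms by time, and use $\gamma TW-W=\psi+q$. This yields
\begin{equation}\label{eq:second}
\begin{split}
\cE(W)={}&\gamma H\,\E\big[\psi(O_N)-\psi(S_N)+q(O_N,A_N)-q(S_N,A_N)\big]\\
&+\gamma\,\E\big[TW(O_0,A_0)-TW(S_0,A_0)\big].
\end{split}
\end{equation}
Now write $\Gap=\cE(V-W)+\cE(W)$, and apply \eqref{eq:span} to the first term and \eqref{eq:second} to the second.
\end{proof}

\subsection{Rescaling and Gaussian estimates}\label{app:gauss}

From now on we divide all states by $\sqrt h$, unless we say otherwise. This changes neither values nor total variation distances. The dynamics become
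\[
S_{t+1}=S_t+g_t+Z_{t+1},\qquad g_t=g(S_t,A_t),
\]
where $|g|\le\beta$, each $g(\cdot,a)$ is $\kappa$-Lipschitz, and $|O_t-S_t|\le r$. Here
\[
\beta=F\sqrt h,\qquad\kappa=Fh,\qquad r=\epsilon/\sqrt h,\qquad\text{so that}\quad h\le\kappa\le\beta\quad\text{and}\quad\beta r=F\epsilon .
\]
\emph{Lemmas~\ref{lem:value}--\ref{lem:holes} assume $\beta\le1/4$.} The case $\beta>1/4$ is handled in the proofs of the theorems.

Let $\varphi_{x,t}$ be the Gaussian law, or its density, with mean $x$ and covariance $t\,\mathrm{Id}$, and let $\varphi_x=\varphi_{x,1}$. Let $Q_t$ denote convolution with $\varphi_{0,t}$, and let $Q=Q_1$. We write $Q_tu$ for functions and $\eta Q_t$ for measures, and $\eta\nu$ for the image of $\eta$ under the kernel $\nu$. Thus $TW(s,a)=QW(s+g(s,a))$. The norm $\|\cdot\|_1$ is the $L^1$ norm, or the total mass of the variation of a signed measure. Matrices carry the Frobenius norm. The letter $Z$ denotes an independent standard Gaussian vector, and $\Phi$ is the standard normal distribution function.

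We use five standard facts.
\begin{enumerate}
\item[(G1)] \emph{For bounded $u$, $\|\nabla Q_tu\|_\infty\le\|u\|_\infty/\sqrt t$ and $\|\partial_t^2Q_tu\|_\infty\le2d\|u\|_\infty/t^2$.} The first bound follows by differentiating the kernel. For the second, use $\partial_t^2Q_t=(\frac12\Delta Q_{t/2})^2$ and $\|\frac12\Delta\varphi_{0,t/2}\|_1=\E\big||Z|^2-d\big|/t\le\sqrt{2d}/t$.

\item[(G2)] \emph{We have $\|\varphi_x-\varphi_y\|_1\le|x-y|$, $\|\nabla\varphi_x-\nabla\varphi_y\|_1\le2\sqrt d\,|x-y|$, and}
\[
\|\varphi_{x+v+w}-\varphi_{x+v}-\varphi_{x+w}+\varphi_x\|_1\le2|v||w|.
\]
These follow from $\nabla\varphi_0(z)=-z\varphi_0(z)$, $\nabla^2\varphi_0(z)=(zz^\top-\mathrm{Id})\varphi_0(z)$ and the Cauchy--Schwarz inequality.

\item[(G3)] \emph{For vector-valued $u$, $|Q_tu(x)|^2\le e^{|x-y|^2/t}\,Q_t(|u|^2)(y)$.} This Harnack inequality is Cauchy--Schwarz together with $\int\varphi_{x,t}^2/\varphi_{y,t}=e^{|x-y|^2/t}$.

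\item[(G4)] \emph{If $G$ is closed and $\varphi_y(G)\ge\Phi(z)$, then $\Pr(\dist(x+Z,G)\le t)\ge\Phi(z-|x-y|+t)$ for all $t\ge0$.} The case $t=0$ is the Neyman--Pearson lemma. The general case then follows from Gaussian isoperimetry \citep{borell1975}.

\item[(G5)] \emph{If $v:\mathbb R^d\to\mathbb R^d$ is $\theta$-Lipschitz with $\theta\le1/2$, then}
\[
\TV\big(\law(Z+v(Z)),\varphi_0\big)\le\tfrac12\big(\E|v(Z)|^2\big)^{1/2}+\sqrt{d/2}\;\theta .
\]
Indeed, $\mathrm{id}+v$ is a bi-Lipschitz bijection. By a change of variables and Gaussian integration by parts, the relative entropy of the first law with respect to the second is $\E[\frac12|v|^2+\operatorname{tr}\nabla v-\log\det(\mathrm{Id}+\nabla v)]$. The power series of the logarithm bounds this by $\frac12\E|v|^2+d\theta^2$. Pinsker's inequality gives the claim.
\end{enumerate}

We can now check the example after Definition~\ref{def:system}. There $O_t$ determines $S_t$. Put $x=S_t+g(S_t,a)$. By (G5) applied to $v(x+\cdot)-v(x)$, the law of the next observation is within $2\sqrt d\,\theta$ of $\varphi_{x+v(x)}$. Moreover $|x+v(x)-O_t-g(O_t,a)|\le\theta\beta+\kappa r=F\sqrt h(\theta+\epsilon)$, and (G2) applies.

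\subsection{Regularity of the value and the occupancy}

The lemmas of this subsection allow the attacker to have memory. Put $\chi=V-QV$, $M=10F^2$ and $L=\|\nabla QV\|_\infty$. By (G1), $L$ is finite.

\begin{lemma}\label{lem:value}
We have $L\le9F\sqrt H$, $\|\chi\|_\infty\le M$ and $\|\Delta QV\|_\infty\le6dM$.
\end{lemma}

\begin{proof}
The Bellman equation reads
\[
\chi(s)=\int\Big(R(s,a)-hQV(s)+\gamma\big[QV(s+g(s,a))-QV(s)\big]\Big)\,\pi(da\mid s).
\]
Both $R$ and $hQV$ lie in $[0,1]$, so $\|\chi\|_\infty\le1+\beta L$. Since $QV=Q_{n+1}V+\sum_{j=1}^nQ_j\chi$, (G1) gives
\[
L\le\frac H{\sqrt{n+1}}+2\sqrt n\,(1+\beta L).
\]
With $n=\lfloor1/(16\beta^2)\rfloor$ the right side is at most $4\beta H+1/(2\beta)+L/2$. Hence $L\le8\beta H+1/\beta\le9F\sqrt H$, and $\|\chi\|_\infty\le1+9F^2\le M$.

Next apply $\partial_t^2Q_t$ to $V=\sum_{j=0}^{n-1}Q_j\chi+Q_nV$ and let $n\to\infty$. For $t\ge1$, (G1) gives $\|\partial_t^2Q_tV\|_\infty\le2dM\sum_{j\ge1}j^{-2}\le4dM$. Taylor's formula in $t$ gives
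\[
-Q\chi=Q_2V-QV=\tfrac12\Delta QV+\int_1^2(2-t)\,\partial_t^2Q_tV\,dt .
\]
Therefore $\frac12\|\Delta QV\|_\infty\le M+2dM\le3dM$.
\end{proof}

Let $\cI(\rho)=\int|\nabla\rho|^2/\rho$ be the Fisher information of a density $\rho$. It is convex, it does not increase under convolution, and $\|\nabla\rho\|_1\le\sqrt{\cI(\rho)}$.

\begin{lemma}\label{lem:fisher}
There are numbers $J_n\ge0$ and $\theta_n\in[0,1]$, for $n\ge1$, such that $Y_n=S_n+\theta_ng_n$ satisfies $\cI(\law(Y_n)Q_\tau)\le J_n$ for all $\tau\ge2$, and $\E\sqrt{J_N}\le CF\sqrt{dh}$. Moreover, $\|\nabla\mu\|_1\le CF\sqrt{dh}$.
\end{lemma}

\begin{proof}
For $t=n+\theta$ with $\theta\in[0,1]$, let $\rho_t=\law(S_n+\theta g_n)Q_{1+\theta}$. The two definitions at an integer time agree. We claim that for all integers $n\ge1$,
\begin{equation}\label{eq:block}
\int_n^{2n}\cI(\rho_t)\,dt\le6d+14\beta^2n .
\end{equation}
By convexity it suffices to prove this conditionally on $S_0=x_0$. Between integer times,
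\[
\partial_t\rho_t=\tfrac12\Delta\rho_t-\operatorname{div}j_t,\qquad j_t=\E\big[g_n\,\varphi_{S_n+\theta g_n,\,1+\theta}\big],\qquad|j_t|\le\beta\rho_t .
\]
Each $\rho_t$ is a mixture of Gaussians of variance between $1$ and $2$, and the mixing law has all moments. So $\rho_t$, $j_t$ and their derivatives decay faster than any power, and $|\log\rho_t|$ grows at most quadratically, locally uniformly in $t$. We may therefore differentiate $\Ent(\rho_t)=-\int\rho_t\log\rho_t$ and integrate by parts:
\begin{equation}\label{eq:debruijn}
\frac d{dt}\Ent(\rho_t)=\tfrac12\cI(\rho_t)-\int j_t\cdot\nabla\log\rho_t\ge\tfrac12\cI(\rho_t)-\beta\sqrt{\cI(\rho_t)}\ge\tfrac14\cI(\rho_t)-\beta^2 .
\end{equation}
At integer times,
\[
\Ent(\rho_n)-\frac d2\log\big(2\pi(n+1)\big)=\frac{\E|S_n+Z-x_0|^2}{2(n+1)}-\mathrm{KL}(\rho_n\,\|\,\varphi_{x_0,n+1}).
\]
The first term on the right lies in $[0,d+\beta^2n]$. Given $S_0,\dots,S_j$, the law of $S_{j+1}$ is a mixture of unit Gaussians centered within $\beta$ of $S_j$. By convexity, the chain rule and data processing, the relative entropy above lies in $[0,\beta^2n/2]$. Thus $\Ent(\rho_{2n})-\Ent(\rho_n)\le\frac d2\log2+d+\frac52\beta^2n$. Integrating \eqref{eq:debruijn} gives \eqref{eq:block}.

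We now drop the conditioning. Set $J_n=\int_n^{n+1}\cI(\rho_t)\,dt$, and choose $\theta_n$ with $\cI(\rho_{n+\theta_n})\le J_n$. Since $1+\theta_n\le2$, the first assertion follows. Applying Cauchy--Schwarz and \eqref{eq:block} on dyadic blocks gives $\sum_{n=1}^m\sqrt{J_n}\le C(\sqrt{dm}+\beta m)$. As $\Pr(N=n)=h\Pr(N\ge n)$ and $\E N=H$,
\[
\E\sqrt{J_N}=h\,\E\sum_{n=1}^N\sqrt{J_n}\le C(\sqrt{dh}+\beta)\le CF\sqrt{dh}.
\]

Finally, let $\mu_n$ be the density of $S_n$. For $n=1,2$ we have $\|\nabla\mu_n\|_1\le\sqrt d$. For $n\ge1$, consider the three densities
\[
\mu_{n+2}=\law(S_{n+1}+g_{n+1})Q,\qquad\law(S_{n+1})Q=\law(S_n+g_n)Q_2,\qquad\law(Y_n)Q_2 .
\]
By (G2), the gradients of consecutive ones differ by at most $2\sqrt d\,\beta$ in $L^1$. So $\|\nabla\mu_{n+2}\|_1\le\sqrt{J_n}+4\sqrt d\,\beta$. Averaging over time gives $\|\nabla\mu\|_1\le2h\sqrt d+\E\sqrt{J_N}+4\sqrt d\,\beta\le CF\sqrt{dh}$.
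\end{proof}

\begin{lemma}\label{lem:reduce}
Let $k\ge2$ and $\psi_k=-Q_k(\chi+hQV)$. Then $\|\psi_k\|_\infty\le2M$, $\|\nabla\psi_k\|_\infty\le2M/\sqrt k$, and
\[
|\cE(Q_kV)|\le H\,\big|\E[\psi_k(O_N)-\psi_k(S_N)]\big|+C\,dF^3\epsilon H .
\]
\end{lemma}

\begin{proof}
The bounds on $\psi_k$ follow from Lemma~\ref{lem:value} and (G1). Put $W=Q_kV$ and $u=Q_{k-1}V$. Then $\psi_k=\gamma QW-W$ and $QW=Q_2u$. The function $u$ has bounded derivatives of all orders, with $|\nabla u|\le L$ and $|\Delta u|\le M':=6dM$. We apply \eqref{eq:second} with $\psi=\psi_k$, so that
\[
q(s,a)=\gamma\big[Q_2u(s+g(s,a))-Q_2u(s)\big].
\]
The time-zero term in \eqref{eq:second} is at most $L(1+\kappa)r\le18F\epsilon H$ in absolute value. It remains to show that $\E|q(O_N,A_N)-q(S_N,A_N)|\le CdF^3\epsilon$.

Fix $n\ge1$. For a function $v$, define the mixed difference
\[
\square v=v(O_n+g_n)-v(O_n)-v(S_n+g_n)+v(S_n).
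\]
Replacing $g(O_n,A_n)$ by $g_n$ gives $|q(O_n,A_n)-q(S_n,A_n)|\le L\kappa r+|\square Q_2u|$.

Let $\tau=2+r^2$. We have $Q_\tau u-Q_2u=\frac12\int_2^\tau Q_t\Delta u\,dt$. By (G1), its gradient is at most $(\sqrt\tau-\sqrt2)M'\le rM'$. Hence
\[
|\square Q_2u|\le2\beta rM'+|\square Q_\tau u| .
\]
The four points in $\square$ span a parallelogram with sides of length at most $\beta$ and $r$. Every point $x$ in it satisfies $|x-Y_n|^2\le(r+\beta)^2\le2\tau$. So (G3) gives $|\nabla^2Q_\tau u(x)|^2\le e^2\,Q_\tau(|\nabla^2u|^2)(Y_n)$. Therefore
\[
\E|\square Q_\tau u|\le e\beta rX,\qquad\text{where }X^2=\int|\nabla^2u|^2\rho\ \text{ and }\ \rho=\law(Y_n)Q_\tau .
\]
To bound $X$, integrate the identity $|\nabla^2u|^2-(\Delta u)^2=\operatorname{div}(\nabla^2u\,\nabla u-\Delta u\,\nabla u)$ against $\rho$. Integration by parts, Cauchy--Schwarz and Lemma~\ref{lem:fisher} give $X^2-M'^2\le L\sqrt{J_n}\,(X+M')$. Thus $X\le M'+L\sqrt{J_n}$. Averaging over $n$ and using $\beta r=F\epsilon$,
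\[
\E|q(O_N,A_N)-q(S_N,A_N)|\le L\kappa r+CF\epsilon\big(M'+L\,\E\sqrt{J_N}\big)\le C\,dF^3\epsilon .\qedhere
\]
\end{proof}

\subsection{Memoryless attacks nearly preserve volume}

In this subsection the attack is memoryless. Let $p(B)=\int\nu(B\mid s)\,ds$ be the image of Lebesgue measure under $\nu$. It is finite on bounded sets, because $\nu$ moves points by at most $r$. Define
\[
\zeta(x)=\inf_\eta\ \TV(\varphi_x,\ \eta Q\nu),
\]
where $\eta$ ranges over all probability measures on $\mathbb R^d$. This measures how well the output of $\nu$ can imitate $\varphi_x$ when its input contains one step of noise. We have $\zeta\le1$, and $\zeta$ is $1$-Lipschitz by (G2).

\begin{lemma}\label{lem:volume}
For every $x\in\mathbb R^d$, we have $\int\varphi_{x,\,d/(d+1)}\,dp\ge1-4d\,\zeta(x)$.
\end{lemma}

\begin{proof}
Let $t_*=(2\pi)^{-d/2}$. For $0<t<t_*$, let $B_t$ be the ball $\{\varphi_x>t\}$ and $|B_t|$ its volume. Since $0\le\nu(B_t\mid s)\le1$, every $y$ satisfies
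\[
(\varphi_y\nu)(B_t)-t\,p(B_t)=\int(\varphi_y(s)-t)\,\nu(B_t\mid s)\,ds\le\int(\varphi_y(s)-t)_+\,ds=\varphi_x(B_t)-t|B_t| .
\]
The last step is translation invariance. Average over $y\sim\eta$ and take the infimum over $\eta$. This gives
\[
|B_t|-p(B_t)\le\zeta(x)/t .
\]
Let $\alpha=1/d$. Then $\varphi_{x,d/(d+1)}=\lambda\,\varphi_x^{1+\alpha}$, where $\lambda t_*^\alpha=(1+1/d)^{d/2}\le\sqrt e$. By the layer-cake formula,
\[
1-\int\varphi_{x,\,d/(d+1)}\,dp=\lambda(1+\alpha)\int_0^{t_*}t^\alpha\big(|B_t|-p(B_t)\big)\,dt\le\sqrt e\,\frac{1+\alpha}\alpha\,\zeta(x)\le4d\,\zeta(x).\qedhere
\]
\end{proof}

The hypothesis on the attack controls $\zeta$ only near states that are actually reported. The next lemma extends this control, on average, to any measure that is nearly invariant under $Q$.

\begin{lemma}\label{lem:holes}
Let $\Xi\le1/10$. For every probability measure $\omega$ on $\mathbb R^d$,
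\[
\int\zeta\,d\omega\le3\Xi+8\sqrt d\,\beta r+4r\,\TV(\omega,\omega Q).
\]
\end{lemma}

\begin{proof}
Fix an action $a_0$ and put $m(x)=x+g(x,a_0)$. Since $\kappa\le1/4$, the map $m$ is a bi-Lipschitz bijection of $\mathbb R^d$. Let $G$ be the support of $p$. Every point of $\mathbb R^d$ is within distance $r$ of $G$.

The law $P_o(\cdot\mid I_1,a_0)$ equals $\eta Q\nu$, where $\eta$ is the image of $b_1$ under $m$. So $\zeta(m(O_1))\le\Xi$ almost surely. Since $S_1$ has a positive density, the law of $O_1$ has the same null sets as $p$. By continuity, $\zeta\le\Xi$ on $m(G)$. Every measure $\eta Q\nu$ is carried by $G$, so
\begin{equation}\label{eq:closed}
\varphi_y(G)\ge1-\Xi\qquad\text{for all }y\in m(G).
\end{equation}
Let $w(x)=\dist(x,m(G))$. Then $\zeta\le\Xi+\min\{w,1\}$. Also,
\begin{equation}\label{eq:wm}
w(m(x))\le(1+\kappa)\dist(x,G)\le\dist(x,G)+\kappa r .
\end{equation}
As $m$ is onto, this shows that $0\le w\le2r$.

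We next show that one step of noise decreases $w$. Put $z=\Phi^{-1}(1-\Xi)\ge1$, and
\[
\Lambda(\ell)=\int_0^\infty\big(1-\Phi(z-\ell+t)\big)\,dt .
\]
Apply (G4) and \eqref{eq:closed} with $y$ a point of $m(G)$ nearest to $x$. This gives $\E\dist(x+Z,G)\le\Lambda(w(x))$. Since $1-\Phi(t)\le\Phi'(t)$ for $t\ge1$, we have $\Lambda(0)\le\Xi$. The derivative $\Lambda'(\ell)=\Phi(\ell-z)$ is at most $1$, and it is at most $1/2$ for $\ell\le1$. Hence $\Lambda(\ell)\le\Xi+\ell-\frac12\min\{\ell,1\}$ for $\ell\ge0$.

By (G5), the laws of $x+Z$ and $m(x+Z)$ are within total variation distance $\beta/2+\sqrt{d/2}\,\kappa$. Together with \eqref{eq:wm} and $\kappa\le\beta$, this gives
\[
Qw(x)\le\E\,w(m(x+Z))+2r\big(\beta/2+\sqrt{d/2}\,\kappa\big)\le w(x)-\tfrac12\min\{w(x),1\}+\Xi+4\sqrt d\,\beta r .
\]
Integrate against $\omega$ and use $\int(w-Qw)\,d\omega\le2r\,\TV(\omega,\omega Q)$. The claim follows from $\zeta\le\Xi+\min\{w,1\}$.
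\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:occupancy}]
We may assume $\Xi\le1/10$. Let $D_t=\law(O_t)-\law(S_t)$, and let $D=\mu_o-\mu=\sum_{t\ge1}h\gamma^{t-1}D_t$. The hypothesis on the attack gives
\begin{equation}\label{eq:onestep}
\big\|D_{t+1}-\E\big[\varphi_{O_t+g(O_t,A_t)}-\varphi_{S_t+g_t}\big]\big\|_1\le2\Xi .
\end{equation}
By (G2), $\|D_t\|_1\le2\Xi+(1+\kappa)r$ for all $t\ge1$. If $\beta>1/4$, then $(1+\kappa)r\le5\beta r=5F\epsilon$ and we are done. So assume $\beta\le1/4$.

\medskip
\emph{Step 1: smoothing changes $D$ little.} We have $D_tQ=\E[\varphi_{O_t}-\varphi_{S_t}]$. So \eqref{eq:onestep} and (G2) give $\|D_{t+1}-D_tQ\|_1\le2\Xi+\kappa r+2\beta r$. Now
\[
D-DQ=h(D_1-DQ)+\gamma\sum_{t\ge1}h\gamma^{t-1}(D_{t+1}-D_tQ).
\]
Since $h\le\kappa\le\beta$, it follows that $\|D-DQ\|_1\le C(\Xi+F\epsilon)$. Telescoping over $d$ steps,
\begin{equation}\label{eq:step1}
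\|D\|_1\le\|DQ_d\|_1+Cd(\Xi+F\epsilon).
\end{equation}

\emph{Step 2: comparison with $p$.} The attack is memoryless, so $D=\mu\nu-\mu$. Put $\tau=dr^2$ and $\tilde\mu=\mu Q_\tau$. By Lemma~\ref{lem:fisher},
\[
\|\mu-\tilde\mu\|_1\le\sqrt\tau\;\E\!\int|\nabla\mu(x)\cdot Z|\,dx\le\sqrt\tau\,\|\nabla\mu\|_1\le CdF\epsilon .
\]
Markov kernels do not increase $\|\cdot\|_1$, so
\begin{equation}\label{eq:step2a}
\|DQ_d\|_1\le\|(\tilde\mu\nu-\tilde\mu)Q_d\|_1+CdF\epsilon .
\end{equation}
Let $\tilde\mu p$ be the measure with density $\tilde\mu$ with respect to $p$. Then
\[
\|\tilde\mu\nu-\tilde\mu p\|_1\le\iint|\tilde\mu(s)-\tilde\mu(o)|\,\nu(do\mid s)\,ds\le r\,\|\nabla\mu\|_1\int\sup_{|v|\le r}\varphi_{0,\tau}(x+v)\,dx .
\]
The second inequality uses the mean value theorem and $|\nabla\tilde\mu|\le|\nabla\mu|*\varphi_{0,\tau}$. Since $|x+v|^2\ge\frac d{d+1}|x|^2-d|v|^2$, the last integral is at most $e^{1/2}(1+1/d)^{d/2}\le e$. Hence
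\begin{equation}\label{eq:step2b}
\|\tilde\mu\nu-\tilde\mu p\|_1\le C\sqrt d\,F\epsilon .
\end{equation}

\emph{Step 3: a one-sided bound.} Let $\eta=\law(S_{N-1}+g_{N-1})Q_\tau$, so that $\tilde\mu=\eta Q$. Gaussian densities satisfy
\[
\varphi_y(o)\,\varphi_{o,d}(x)=\varphi_{y,d+1}(x)\,\varphi_{z(x,y),\,d/(d+1)}(o),\qquad z(x,y)=y+\frac{x-y}{d+1}.
\]
Integrate against $p(do)\,\eta(dy)$ and apply Lemma~\ref{lem:volume}. We obtain, as an inequality between densities,
\[
\big((\tilde\mu p)Q_d\big)(x)\ge(\tilde\mu Q_d)(x)-4d\int\varphi_{y,d+1}(x)\,\zeta(z(x,y))\,\eta(dy).
\]
If $y\sim\eta$ and $x\sim\varphi_{y,d+1}$, then $z(x,y)$ has law $\omega=\eta Q_{1/(d+1)}$. So the negative part of $(\tilde\mu p-\tilde\mu)Q_d$ has mass at most $4d\int\zeta\,d\omega$.

Put $\tau'=\tau+1/(d+1)$. Then $\omega=\law(S_{N-1}+g_{N-1})Q_{\tau'}$ and $\omega Q=\mu Q_{\tau'}$. Also $\law(S_{N-1})=hb+\gamma\mu$. By (G2) and scaling, $\TV(\omega,\omega Q)\le\beta/\sqrt{\tau'}+h\le C\sqrt d\,\beta$. Lemma~\ref{lem:holes} now gives
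\[
\int\zeta\,d\omega\le3\Xi+C\sqrt d\,F\epsilon .
\]

\emph{Step 4: conservation of mass.} The signed measure $(\tilde\mu\nu-\tilde\mu)Q_d$ has total mass zero, so its norm is twice the mass of its negative part. By Step~3 and \eqref{eq:step2b},
\[
\|(\tilde\mu\nu-\tilde\mu)Q_d\|_1\le8d\int\zeta\,d\omega+2\|\tilde\mu\nu-\tilde\mu p\|_1\le Cd\big(\Xi+\sqrt d\,F\epsilon\big).
\]
Combining this with \eqref{eq:step1} and \eqref{eq:step2a} completes the proof.
\end{proof}

\subsection{Upper bounds on the gap}

If $\beta>1/4$, then $H<16F^2$, and \eqref{eq:span} gives $|\Gap|\le\Xi H^2\le16F^2\Xi H$. Both theorems hold in that case, so we assume $\beta\le1/4$. Since $V-Q_2V=\chi+Q\chi$, Lemma~\ref{lem:value} and \eqref{eq:span} give
\begin{equation}\label{eq:rough}
|\Gap|\le4M\Xi H+|\cE(Q_2V)| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:rough} and Lemma~\ref{lem:reduce} with $k=2$,
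\[
|\Gap|\le4M\Xi H+4MH\,\TV(\mu,\mu_o)+C\,dF^3\epsilon H .
\]
Insert $M=10F^2$ and the bound of Theorem~\ref{thm:occupancy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
We first show that every bounded $\ell$-Lipschitz function $u$ satisfies
\begin{equation}\label{eq:lip}
|\cE(u)|\le CH\ell\,\Theta .
\end{equation}
We may take $\ell=1$. Condition on $(I_t,A_t)$ and put $X=O_t+g(O_t,A_t)+Z_{t+1}$. Then $X$ has law $T(\cdot\mid O_t,A_t)$, and $|O_{t+1}-X|\le(2+\kappa)r\le3r$. Subtract a constant so that $\E u(X)=0$. Gaussian concentration gives $\Pr(|u(X)|>y)\le2e^{-y^2/2}$.

Let $z=\sqrt{2\log(e/\Xi)}$, and clip $u$ to the interval $[-3r-z,\,3r+z]$. This changes each of $\E u(X)$ and $\E u(O_{t+1})$ by at most $\E(|u(X)|-z)_+\le2e^{-z^2/2}\le\Xi$. The two clipped expectations differ by at most $2(3r+z)\Xi$. Summing over $t$ proves \eqref{eq:lip}.

The function $Q_2V$ is $L$-Lipschitz, so \eqref{eq:rough} and \eqref{eq:lip} give $|\Gap|\le4M\Xi H+CFH\sqrt H\,\Theta$. This proves the theorem unless $\sqrt{r\Theta}<\sqrt H\,\Theta$. In that remaining case $r<H\Theta$, and hence $\epsilon=r/\sqrt H\le\sqrt{r\Theta}$.

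Take $k=2+\lfloor r/\Theta\rfloor$. By (G1), the function $Q_2V-Q_kV=\sum_{j=2}^{k-1}Q_j\chi$ has Lipschitz constant at most $2M\sqrt{k-2}\le2M\sqrt{r/\Theta}$. So \eqref{eq:lip} gives $|\cE(Q_2V-Q_kV)|\le CMH\sqrt{r\Theta}$. Lemma~\ref{lem:reduce} gives
\[
|\cE(Q_kV)|\le\frac{2MHr}{\sqrt k}+C\,dF^3\epsilon H\le C\,dF^3H\sqrt{r\Theta}.
\]
Substituting both bounds into \eqref{eq:rough} completes the proof.
\end{proof}

\subsection{Lower bounds}

Each example has $d=F=1$ and a single action. We use the inequality
\begin{equation}\label{eq:cos}
\cos(x+y)\ge\cos x-y\sin x-y^2/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give one example for each term. The one with the larger gap proves the theorem.

\medskip
\emph{The term $\Xi H$.} Work in rescaled units, with $g=0$ and $S_0=s_o=0$. For $0<\ell\le\min\{r,1/4\}$, let
\[
\nu(s)=s-\Xi\ell\sin(s/\ell),\qquad R(s)=\tfrac12\big(1+\cos(s/\ell)\big).
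\]
The map $\nu$ is injective and moves points by at most $\Xi\ell\le r$. By (G5), the law of the next observation is within $\Xi\ell/2+\Xi/\sqrt2$ of $\varphi_{S_t}$. By (G2), $\varphi_{S_t}$ is within $\Xi\ell/2$ of $\varphi_{O_t}$. The sum is at most $\Xi$, so $\nu$ is a $(\Xi,\epsilon)$-attack.

The true states follow the unattacked chain, so $-\Gap=\sum_{t\ge1}\gamma^t\,\E[R(O_t)-R(S_t)]$. For each $t\ge1$, the angle $S_t/\ell$ becomes uniform modulo $2\pi$ as $\ell\to0$. By \eqref{eq:cos}, the limit of each expectation is at least $\frac12(\Xi/2-\Xi^2/4)\ge3\Xi/16$. By dominated convergence and $\gamma\ge1/2$, we get $|\Gap|\ge\Xi H/11$ for small $\ell$.

\medskip
\emph{The term $H\min\{\epsilon,\Xi\sqrt H\}$.} Work in the original units, and put $\epsilon'=\min\{\epsilon,\Xi\sqrt H\}\le1$. Let $f=\tanh$, $R=(1+\tanh)/2$ and $\nu(s)=s-\epsilon'$. Start from $s_o=0$ and $S_0=\epsilon'$. Then
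\[
O_{t+1}=O_t+h\tanh(O_t+\epsilon')+\sqrt h\,Z_{t+1}.
\]
By (G2), the one-step distance is at most $\sqrt h\,\epsilon'\le\Xi$.

Let $X_t$ be the unattacked chain started at $0$ and driven by the same noise, and put $y_t=O_t-X_t$. Since $\tanh$ is increasing, induction gives $y_t\ge0$ and
\[
y_{t+1}\ge y_t+h\big[\tanh(X_t+\epsilon')-\tanh X_t\big].
\]
In particular $R(O_t)\ge R(X_t)$ for all $t$. By Kolmogorov's inequality, with probability at least $3/4$ we have $|\sqrt h\sum_{j\le t}Z_j|\le2$ for all $t\le H$. On this event $|X_t|\le3$ for $t\le H$. With $c_0=\tanh'(4)$, it follows for these $t$ that $y_t\ge c_0\epsilon'ht$, and so $R(O_t)-R(X_t)\ge c_0^2\epsilon'ht/2$. Finally, $H\ge2$ implies that $\gamma^t\ge1/4$ for $t\le H$ and that $\sum_{t\le H}t\ge H^2/4$. Hence $-\Gap=\sum_t\gamma^t\,\E[R(O_t)-R(X_t)]\ge c\,\epsilon'H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowermemory}]
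Work in rescaled units, with $g=0$ and $S_0=s_o=0$. In these units the construction does not depend on $H$. Put
\[
\ell=\sqrt{r/\Xi},\qquad\alpha=1-e^{-1/(2\ell^2)}\le\frac1{2\ell^2}\le\frac14,\qquad R(s)=\tfrac12\big(1+\cos(s/\ell)\big).
\]
The attacker reports $O_t=S_t+y_t$, where $y_0=0$ and
\[
y_{t+1}=(1-\alpha)y_t-\alpha r\sin(S_t/\ell).
\]
Then $|y_t|\le r$ and $|y_{t+1}-y_t|\le2\alpha r\le\Xi$. By induction, $I_t$ determines $S_0,\dots,S_t$ and $y_{t+1}$. Given $I_t$, the next observation is thus a unit Gaussian with mean $O_t+y_{t+1}-y_t$. By (G2), this is a $(\Xi,r/\sqrt H)$-attack.

Let $u_t=-\E[y_t\sin(S_t/\ell)]$. The conditional mean of $\sin(S_{t+1}/\ell)$ given the past is $(1-\alpha)\sin(S_t/\ell)$, so
\[
u_{t+1}=(1-\alpha)^2u_t+\alpha(1-\alpha)\,r\,\E\sin^2(S_t/\ell).
\]
Since $\E\sin^2(S_t/\ell)\to1/2$, we get $u_t\to\frac{(1-\alpha)r}{2(2-\alpha)}\ge\frac{3r}{14}$. By \eqref{eq:cos} and $r/\ell=\sqrt{r\Xi}\le1/5$,
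\[
\liminf_{t\to\infty}\E[R(O_t)-R(S_t)]\ge\frac12\Big(\frac{3r}{14\ell}-\frac{r^2}{2\ell^2}\Big)\ge\frac2{35}\sqrt{r\Xi}.
\]
The quantity $-\Gap/H=h\sum_t\gamma^t\,\E[R(O_t)-R(S_t)]$ is an Abel mean of this bounded sequence. It therefore exceeds $\sqrt{r\Xi}/20$ for all large $H$.
\end{proof}

\end{document}
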